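# The Reaction Time of Neural Nets That Simulate Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural net that simulates a finite automaton, reading one symbol per time step, delivers each output some fixed number of steps late. Let $\Lambda_F(m)$ be the least such lag that suffices for all $m$-state automata when every neuron has at most $F$ inputs and the number of neurons is unlimited. For $F\ge 3$ and $m\ge2$ the answer is 2. For $F=2$ we prove that it is $\Theta(\log\log m)$. The lower bound comes from a counting argument and holds for arbitrary two-input gates. The upper bound is a construction with AND, OR, and NOT gates, which combines a communication protocol with an identity from fast matrix multiplication. If the input pauses for one step after every $p$ symbols, the least lag that suffices for all automata at fan-in two is $\Theta(\log p)$.

Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation

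Additional Key Words and Phrases: Mealy machines, fan-in, delay, arrival times

## 1. *Introduction*

Minsky's simulation of finite automata by neural nets (see [12]) is very fast. The net accepts a new symbol at every step and answers two steps later, however large the automaton is. It does so with neurons whose fan-in grows with the number of states. Alon, Dewdney, and Ott [3] studied how restrictions on the neurons affect the size of such nets. They observed that their lower bounds apply also to classical AND, OR, and NOT gates, and left open whether the constructions carry over.

We ask whether the *speed* carries over. If neurons have bounded fan-in, and we may use as many as we like, how soon can the net answer?

For fan-in two there are two natural guesses. The symbol read $j$ steps ago has had time to pass through $j$ levels of gates, and every Boolean function of $n$ variables has depth $n+O(1)$ (see McColl and Paterson [11]). This suggests that a constant lag is enough. On the other hand, selecting one of $m$ table entries takes about $\log m$ levels, which suggests a lag of order $\log m$. Both guesses are wrong.

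We use the model of [3]. A *Mealy machine* has a finite set of states, transition maps $f_0,f_1$, and output maps $g_0,g_1$. Its state $S(t)$, input bit $I(t)$, and output bit $O(t)$ satisfy

$$S(t+1)=f_{I(t)}(S(t)),\qquad O(t)=g_{I(t)}(S(t)).$$

A *net* has cells $0,1,\dots,K$ with values $x_j(t)\in\{0,1\}$. Here $x_0(t)=I(t)$, and for $j\geq1$,

$$x_j(t+1)=1\quad\text{if and only if}\quad \sum_i w_{i,j}x_i(t)\ge\theta_j. \tag{1.1}$$

The fan-in of cell $j$ is the number of nonzero weights $w_{i,j}$. The net *implements* the machine *with lag $L$* if for every starting state $S(0)$ there are initial values $x_1(0),\dots,x_K(0)$ such that, for every input sequence,

$$x_K(t+L)=O(t)\qquad\text{for all }t\ge0. \tag{1.2}$$

Let $\Lambda_F(m)$ be the least $L$ such that every machine with at most $m$ states is implemented with lag $L$ by some net of fan-in at most $F$. Throughout, $m\ge2$ and logarithms are to base 2. Our results are the following.

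THEOREM 1.1. $\Lambda_2(m)\ge\log\log m-5$. *This remains true if the cells may compute arbitrary Boolean functions of two inputs.*

THEOREM 1.2. $\Lambda_2(m)\le122\log\log m+O(1)$. *This lag is attained with $2^{O(\log^6m)}$ cells, each a two-input AND or OR gate, a NOT gate, a unit delay, or a constant.*

Thus $\Lambda_2(m)=\Theta(\log\log m)$. A third input to each cell removes the dependence on $m$, and so does an arbitrarily small reduction of the input rate.

THEOREM 1.3. $\Lambda_F(m)=2$ *for every $F\ge3$.*

THEOREM 1.4. *Suppose that $I(t)$ is presented at time $T(t)=t+\lfloor t/p\rfloor$, that the input cell is silent at other times, and that $O(t)$ is due at time $T(t)+L$. For sufficiently large $p$, the least $L$ with which all Mealy machines can be implemented at fan-in two lies between $\log p-O(1)$ and $11\log p+O(1)$.*

The size bounds of [3] were improved to $O(\sqrt m)$ by Horne and Hush [7] and by Indyk [8], with unbounded fan-in. Horne and Hush also obtain $O(m)$ cells at fan-in two, but evaluate a whole multilayer circuit for each symbol. Running a machine at full speed on gates with delay, at the price of a late output, goes back to Arden [4]. The direct method is to compute the transition table of a block of $O(\log m)$ symbols and then select the entry for the old state, which gives lag $O(\log m)$. Ladner and Fischer [10] and Ahlbach, Usatine, and Pippenger [1] treat a different delay problem, in which the automaton is fixed and a long input is given all at once. We know of no earlier unbounded lower bound, or sublogarithmic upper bound, for $\Lambda_2(m)$.

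Theorem 1.2 is the main result. The obstacle is that $n$ symbols select one of $2^n$ questions about the old state. Making this selection takes a little more than the $n$ steps in which the symbols arrive, so a net that repeats it falls further and further behind. We recover the lost time by writing each of the $2^n$ questions as a short sum of questions from a considerably smaller list. The list is obtained by the method that Alman and Vassilevska Williams [2] recently introduced for computing entries of thin matrix products.

Section 2 proves Theorem 1.1. Section 3 constructs the list, and Section 4 shows how to consult it while the symbols are still arriving. Section 5 builds the nets and proves Theorems 1.2–1.4.

## 2. *The Lower Bound*

In this section a *formula* is a rooted tree of arbitrary gates with at most two inputs, whose leaves are variables or constants. We count subfunctions in the manner of Nechiporuk [13], at many scales at once. We then apply Kraft's inequality, as is usual for circuits with prescribed arrival times (see, e.g., Brenner and Hermann [5]).

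LEMMA 2.1. *Let $n\ge6$ and $J=\lfloor n/2\rfloor$. There is a Boolean function $\varphi(y_0,\dots,y_{n-1})$ such that in every formula for $\varphi$, the numbers $N_i$ of leaves labeled $y_i$ satisfy*

$$\sum_{i<J}N_i2^{-i}\ge\frac{J-2}{8}. \tag{2.1}$$

PROOF. Fix $j$ with $3\le j\le J$, and put $R=2^{j-3}$. Call a leaf *marked* if its label is one of $y_0,\dots,y_{j-1}$. We count the functions that have a formula with at most $R$ marked leaves. By adding gates that ignore an input, we may assume that there are exactly $R$.

Take the union of the paths from the root to the marked leaves, and suppress its nonbranching gates. The result is a binary tree with $R$ labeled leaves, for which there are at most $(4n)^R$ possibilities.

Now fix the values of $y_j,\dots,y_{n-1}$. Every suppressed gate becomes a function of one argument and can be absorbed into a branching gate. So, given the tree, there are at most $16^R$ possibilities for the restricted function. (If $R=1$ there are at most four.) The logarithm of the number of functions being counted is therefore at most

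$$R\left(\log 4n+4\cdot2^{n-j}\right)\le5R\,2^{n-j}=\tfrac58\,2^n.$$

Since $n2^{(5/8)2^n}<2^{2^n}$, some $\varphi$ is counted for no $j$. Every formula for this $\varphi$ has $N_0+\dots+N_{j-1}>2^{j-3}$ for $3\le j\le J$. Hence

$$\frac{J-2}{8}\le\sum_{j=3}^J2^{-j}\sum_{i<j}N_i\le\sum_{i<J}N_i2^{-i}.\qquad\square$$

PROOF OF THEOREM 1.1. Let $n=\lfloor\log m\rfloor$. We may assume $n\ge11$, since otherwise the bound is negative. Take the machine that remembers its last $n$ inputs and has output

$$O(t)=\varphi\big(I(t),I(t-1),\dots,I(t-n+1)\big),$$

with $\varphi$ from Lemma 2.1. Suppose a net of fan-in two implements it with lag $L$.

Fix a starting state and the corresponding initial values. Put $I(n-1-i)=y_i$ for $0\le i<n$, and set all later inputs to zero. Express $x_K(n-1+L)$ in terms of the values one step earlier, and repeat until the input cell or time zero is reached. This gives a formula for $\varphi$ in which every leaf labeled $y_i$ has depth $L+i$. Kraft's inequality says that $\sum_iN_i2^{-L-i}\le1$. By (2.1),

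$$2^L\ge\frac{\lfloor n/2\rfloor-2}{8}\ge\frac{n+1}{32}>\frac{\log m}{32}.\qquad\square$$

## 3. *Predicates of Mealy Machines*

A *predicate* is a map from the states of a machine to $\{0,1\}$. For an input word $w$, let $f_w(s)$ be the state reached from $s$ by reading $w$. In this section predicates, vectors, and forms are added modulo 2.

THEOREM 3.1. *There is a constant $C$ with the following property. Let $b\ge31$, $n=6b^5$, and $r=(7b)^{31}$. For every machine with at most $2^b$ states and every predicate $P$, there is a set $D(P)$ of predicates with*

$$|D(P)|\le C\,b^{-123}\,2^n \tag{3.1}$$

*such that each predicate $P\circ f_w$, $w\in\{0,1\}^n$, is a sum of $r$ members of $D(P)$, repetitions being allowed.*

We call $D(P)$ the *dictionary* of $P$. The method of proof is that of Alman and Vassilevska Williams [2], who build on Coppersmith [6] and on an identity of Schönhage [14]. In particular, the idea of splitting an entry of a matrix product into a few single products and a few widely shared partial sums is theirs. Their stated results give a query cost that is a small power of the inner dimension, which here is $2^b$. We need a cost polynomial in $b$, and can afford much thinner matrices, so we give the whole argument in this range.

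PROOF. Put $k=b^5$ and $d=31$. Split $w$ into halves $w',w''$ of length $3k$. Then

$$P(f_w(s))=\sum_{s'}[f_{w'}(s)=s']\;P(f_{w''}(s'))=\langle\alpha_{w'}(s),\beta_{w''}\rangle, \tag{3.2}$$

where brackets denote truth values and both vectors are padded with zeros to length $2^b$. We index their coordinates by $\{1,2\}^b$. Call the words $w'$ *rows* and the words $w''$ *columns*. The column vectors $\beta_{w''}$ do not depend on $s$.

*The identity.* Take left variables $a_1,a_2,u_1,u_2$ and right variables $c_1,c_2,c_3,v_1,v_2$. The $u$'s and $v$'s are called *inner*. Define

$$\begin{aligned}
\Pi_{11}&=(a_1+u_1)(c_1+v_1),&\Pi_{21}&=(a_2+u_1)c_1,\\
\Pi_{12}&=(a_1+u_2)(c_2+v_2),&\Pi_{22}&=(a_2+u_2)c_2,\\
\Pi_{13}&=a_1(c_3+v_1+v_2),&\Pi_{23}&=a_2c_3,\\
\Pi_0&=(a_1+a_2)(c_1+c_2+c_3),\quad&\Pi_*&=u_1v_1+u_2v_2.
\end{aligned}$$

With $E=\{1,2\}\times\{1,2,3\}$, expansion gives

$$\Pi_*=\Pi_0+\sum_{ij\in E}\Pi_{ij}. \tag{3.3}$$

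Also, the only monomial of $\Pi_{ij}$ without an inner variable is $a_ic_j$.

Let $A$ be an array of bits indexed by the strings $\xi$ of $k$ left variables. Let $B$ be an array of bits indexed by the strings $\eta$ of $k$ right variables. For $e\in(E\cup\{0,*\})^k$ put

$$\Pi_e(A,B)=\sum_{\xi,\eta}A[\xi]\,B[\eta]\prod_{\nu=1}^k\big(\text{coefficient of }\xi_\nu\eta_\nu\text{ in }\Pi_{e_\nu}\big).$$

These forms have two properties.

(i) If $e$ has a star in some position, then by (3.3), $\Pi_e$ is the sum of the seven forms obtained by replacing that star with a member of $E\cup\{0\}$.

(ii) If $e$ has no star, then $\Pi_e(A,B)=\Pi'_e(A)\,\Pi''_e(B)$ for linear forms $\Pi'_e,\Pi''_e$, because each $\Pi_{e_\nu}$ is such a product.

*The arrays.* Divide the rows into groups of $2^{k-b}$, and index the rows of each group by $\mathbf i\in\{1,2\}^{k-b}$. Divide the columns into groups of $\binom kb3^{k-b}$, filling the last group with zero vectors. Index the columns of each group by the pairs $(X,\mathbf j)$, where $X$ is a set of $b$ of the $k$ positions and $\mathbf j\in\{1,2,3\}^{k-b}$. Since $\binom kb3^{k-b}\le4^k\le2^{3k}$, the number of pairs consisting of a row group and a column group is at most

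$$\frac{2^{n+1}}{\binom kb6^{k-b}}. \tag{3.4}$$

For $\kappa\in\{1,2\}^b$, let $\xi(X,\mathbf i,\kappa)$ be the string that has $u$'s with successive subscripts $\kappa$ in the positions of $X$, and $a$'s with successive subscripts $\mathbf i$ elsewhere. Define $\eta(X,\mathbf j,\kappa)$ in the same way from $v$'s and $c$'s. To each row group we attach an array $A(s)$, and to each column group an array $B$, by

$$A(s)[\xi(X,\mathbf i,\kappa)]=\alpha_{\mathbf i}(s)[\kappa],\qquad B[\eta(X,\mathbf j,\kappa)]=\beta_{X,\mathbf j}[\kappa].$$

Both arrays are zero on strings that do not have exactly $b$ inner variables.

Let $e$ have stars in the positions of $X$, and the successive pairs formed from $\mathbf i$ and $\mathbf j$ elsewhere. In a nonzero term of $\Pi_e(A(s),B)$, the strings $\xi$ and $\eta$ have inner variables with matching subscripts throughout $X$. They can then have no inner variables outside $X$, so their subscripts there are $\mathbf i$ and $\mathbf j$. Therefore

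$$\Pi_e(A(s),B)=\langle\alpha_{\mathbf i}(s),\beta_{X,\mathbf j}\rangle. \tag{3.5}$$

By (3.2), every $P\circ f_w$ has this form.

*The expansion.* Starting from (3.5), repeatedly apply (i) to the leftmost star of each term. Stop expanding a term when $d$ of its stars have been replaced by members of $E$, or when it has no stars left. A final term is determined by the at most $d$ stars that were replaced by members of $E$, together with those members. So there are at most $(6b+1)^d\le r$ final terms.

Call a string *shared* if exactly $b-d$ of its entries lie in $\{0,*\}$ and all its zeros precede all its stars. The string of every final term is shared or has no star. Let $D(P)$ consist of

- the zero predicate;
- the predicates $s\mapsto\Pi'_e(A(s))$, for all row groups and all $e$ without stars;
- the predicates $s\mapsto\Pi_e(A(s),B)$, for all pairs of groups and all shared $e$.

Since $\Pi''_e(B)$ is a constant, (ii) shows that every final term belongs to $D(P)$. Adding zeros brings the number of terms to exactly $r$.

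The number of shared strings is at most

$$b\binom k{b-d}6^{k-b+d}\le b\left(\frac{6b}{k-b}\right)^{d}\binom kb6^{k-b}.$$

There are at most $2^{3k}$ row groups and $7^k$ strings without stars. With (3.4), this gives

$$\frac{|D(P)|}{2^n}\le2^{-n}+\left(\frac78\right)^k+2b\left(\frac6{b^4-1}\right)^{31}=O(b^{-123}).\qquad\square$$

## 4. *Formulas with Arrival Times*

Consider finitely many Boolean variables, each with an integer *arrival time*.

*Definition* 4.1. A function of these variables is *ready at time $\tau$* if it is a constant, or a variable with arrival time at most $\tau$, or the negation of such a variable, or the AND or OR of two functions that are ready at time $\tau-1$.

Equivalently, the function has a formula of two-input AND and OR gates in which a variable with arrival time $a$, negated or not, occurs only at depths at most $\tau-a$. If a function is ready at time $\tau$, then so is its negation, and both are ready at all later times. The sum modulo 2 of $r$ functions ready at time $\tau$ is ready at time $\tau+2\lceil\log r\rceil$.

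We first record the correspondence of Karchmer and Wigderson [9] in a form that allows for arrival times.

LEMMA 4.1. *Two players hold assignments $\omega$ and $\omega'$ with $\varphi(\omega)=1$ and $\varphi(\omega')=0$. Suppose they have a finite deterministic protocol such that, whenever it stops after $q$ bits, the transcript determines a function $\psi$ that is ready at time $\tau-q$ and has $\psi(\omega)=1$, $\psi(\omega')=0$. Then $\varphi$ is ready at time $\tau$.*

PROOF. For a partial transcript of $q$ bits, let $U\subseteq\varphi^{-1}(1)$ and $V\subseteq\varphi^{-1}(0)$ be the sets of assignments consistent with the bits sent by the first and the second player, respectively. We claim that some function ready at time $\tau-q$ equals 1 on $U$ and 0 on $V$.

If either set is empty, use a constant. If the protocol has stopped, use $\psi$. Otherwise take, by induction, the functions for the two extensions of the transcript. Use their OR if the first player speaks next, and their AND if the second does. The claim for the empty transcript is the lemma. □

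Evaluating a decision tree node by node costs two levels of gates per query. The next lemma reduces this to one, and lets the queries near the root arrive last. Having the players take turns with the blocks of their strings is an idea familiar from protocols for the universal relation (see Tardos and Zwick [15]). Here they must also stop soon after the first difference.

LEMMA 4.2. *Let $\varphi$ be computed by a binary decision tree of depth less than $2^\ell$, $\ell\ge1$, with constants at the leaves. Suppose that every query at depth $i$ is a function ready at time $\tau-i$, the root having depth zero. Then $\varphi$ is ready at time $\tau+5\ell$.*

PROOF. Each player follows the tree on their own assignment and writes down the answers. The two strings are padded with zeros to a fixed common length and cut into fewer than $2^\ell$ blocks of $\ell$ bits, numbered from zero. The players reach different leaves, so the strings differ. At the first difference the players have answered the same query.

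Each player begins by announcing an *escape word*, an $\ell$-bit word that is not one of that player's blocks. Then the first player sends block 0, the second sends block 1, the first sends block 2, and so on. The receiver of block $j$ compares it with their own block $j$. If the two differ, the receiver sends their escape word in place of the next block, follows it with their own block $j$, and the protocol stops.

At that point $2\ell+(j+1)\ell+2\ell=j\ell+5\ell$ bits have been sent. The transcript shows both strings through block $j$, and they agree before that block. It therefore identifies a query at depth at least $j\ell$ on which the players disagree, together with their answers. This query and its negation are ready at time

$$\tau-j\ell=(\tau+5\ell)-(j\ell+5\ell).$$

Now apply Lemma 4.1. □

We next look up a table entry whose address is an arbitrary function of recent symbols. The entries are needed only about $h$ steps before the answer, where $2^h$ bounds the size of the table, even though every bit of the address may depend on the newest symbol.

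LEMMA 4.3. *Let $n\ge2$, $1\le h\le n$, $\ell=\lceil\log n\rceil+2$, and $|D|\le2^h$. Let $y_j$ arrive at time $-j$ for $0\le j<n$, and let $z_R$ arrive at time $-h$ for $R\in D$. For every map $\pi:\{0,1\}^n\to D$, the function $z_{\pi(y)}$ is ready at time $12\ell$.*

PROOF. Applying Lemma 4.2 to the tree that reads $y_j,y_{j+1},\dots$ in order, we see that

$$\text{every function of }y_j,\dots,y_{n-1}\text{ is ready at time }5\ell-j. \tag{4.1}$$

Let

$$B_j(y)=\{\pi(y'):y'_i=y_i\text{ for all }i\ge j\}.$$

This set contains $\pi(y)$, has at most $2^j$ members, and depends only on $y_j,\dots,y_{n-1}$.

A *labeling* is an injection $\sigma:D\to\{0,1\}^h$. Call it *good for $y$* if, for every $0\le j<h-\ell$, the first $j+\ell$ bits of $\sigma(\pi(y))$ distinguish $\pi(y)$ from all other members of $B_j(y)$.

Under a uniformly random labeling, two distinct members of $D$ agree in their first $i$ bits with probability at most $2^{-i}$. The labeling thus fails to be good for a given $y$ with probability at most $n2^{-\ell}\le1/4$. Choose $2^\ell$ labelings independently. The probability that all fail for a given $y$ is less than $2^{-n}$. So we can fix a list of $2^\ell$ labelings that contains a good one for every $y$. Let $\gamma(y)\in\{0,1\}^\ell$ be the index of such a labeling.

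We now describe a decision tree for $z_{\pi(y)}$. Its first $\ell$ queries are the bits of $\gamma(y)$, which determine a good labeling $\sigma$. Its next $h$ queries find the bits of $\sigma(\pi(y))$ in order. Suppose that the first $i$ of these bits are known and form the string $\rho$. If $i<\ell$, the tree asks for the next bit directly. If $i\ge\ell$, it asks:

$$\text{does }B_{i-\ell}(y)\text{ have a member whose label begins with }\rho1\,? \tag{4.2}$$

Since $\sigma$ is good, $\pi(y)$ is the only member whose label begins with $\rho$, so the answer is the next bit. When the whole label is known, the tree queries the corresponding variable $z_R$ and outputs its value. Unreachable nodes are replaced by leaves.

By (4.1), the queries at depths less than $2\ell$ are ready at time $5\ell$. The query (4.2) is at depth $\ell+i$ and is ready at time $6\ell-i$. The last query is at depth $\ell+h$ and is ready at time $-h$. In all cases a query at depth $\delta$ is ready at time $7\ell-\delta$. The tree has depth at most $\ell+h+1<2^\ell$, and Lemma 4.2 completes the proof. □

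## 5. *Constructing Fast Neural Nets*

We first modify the given $m$-state machine so that it remembers its last output and every starting state has an infinite past. The new states are the pairs $(s,o)$ with $o\in\{0,1,\bot\}$. For $o\neq\bot$, input $i$ takes $(s,o)$ to $(f_i(s),g_i(s))$. The state $(s,\bot)$ stays fixed on input 0 and goes to $(s,0)$ on input 1. From now on $S(t)$, $f_i$, and all predicates refer to this machine, which has $3m$ states. Let $G$ be the predicate $[o=1]$.

A *run* is a sequence $(S(t),I(t))$, indexed by all integers $t$, that obeys the transition rule. A computation of the original machine from $s$ extends to a run: take $S(t)=(s,\bot)$ for $t<0$, with $I(-1)=1$ and $I(t)=0$ for $t<-1$. Then $S(0)=(s,0)$, and $O(t)=G(S(t+1))$ for $t\ge0$.

LEMMA 5.1. *Suppose that, on every run, each cell other than the input cell has an intended value at each time $t$, which depends only on the states up to time $t$ and the inputs before time $t$. Suppose that these values satisfy* (1.1), *and that the intended value of the output cell at time $t+L$ is $G(S(t+1))$. Then the net implements the original machine with lag $L$.*

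PROOF. On the runs just described, the intended values at time zero depend only on $s$. Start the net with these values. By induction on $t$, all cells take their intended values at all times $t\geq0$. □

PROOF OF THEOREM 1.2. Since $\Lambda_2$ is nondecreasing, we may assume that $m$ is large. Let $b=\lceil\log3m\rceil$, take $n$ and $r$ from Theorem 3.1, and put

$$\ell=\lceil\log n\rceil+2,\qquad\lambda=12\ell+2\lceil\log r\rceil+1,\qquad h=n-\lambda-1.$$

Then

$$\lambda=(12\cdot5+2\cdot31)\log b+O(1)=122\log b+O(1). \tag{5.1}$$

By (3.1), $\log|D(P)|\le n-123\log b+O(1)$. So for large $m$ every dictionary has at most $2^h$ members.

Say that a cell *tracks $P$ with lag $L$* if its intended value at time $t+L$ is $P(S(t+1))$, for all $t$. The main step is the following.

*Claim. Let $L\ge\lambda$. From the input cell, and cells that track the members of $D(P)$ with lag $L+1$, one can build an acyclic net of fan-in two whose last cell tracks $P$ with lag $L$.*

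To see this, put $y_j=I(t-j)$ and $z_R=R(S(t-n+1))$. Theorem 3.1 gives maps $\pi_1,\dots,\pi_r:\{0,1\}^n\to D(P)$ such that

$$P(S(t+1))=z_{\pi_1(y)}+\dots+z_{\pi_r(y)}\pmod2.$$

With the arrival times of Lemma 4.3, the right side is ready at time $\lambda-1$. It therefore has a formula in which $y_j$ occurs at depths at most $\lambda-1+j$, and $z_R$ occurs at depths at most $\lambda-1+h=n-2$. We may assume that the formula is a constant or has no constant leaves.

Make one cell for each node of this formula. A node at depth $\delta$ is to hold the value of its subformula at time $t+L-\delta$. This is consistent with the gates, and it remains to supply the leaves.

A leaf labeled $y_j$ or its negation must hold its value at time $t-j+1$ or later. The input cell holds $y_j$ at time $t-j$. A leaf labeled $z_R$ or its negation must hold its value at time $t-n+L+2$ or later. The cell that tracks $R$ holds $z_R$ at time $t-n+L+1$. In both cases the value exists at least one step before it is needed, and the difference does not depend on $t$. We deliver it through a chain of unit delays ending in the leaf, and make the leaf a NOT gate if necessary. This proves the claim.

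Let $\mathcal P_0$ consist of $G$ and the indicator functions of the $3m$ states, and let

$$\mathcal P_{i+1}=\bigcup_{P\in\mathcal P_i}D(P)\qquad(0\le i<b).$$

For $0\le i\le b$ and $P\in\mathcal P_i$, the net has a cell $C(P,i)$ that tracks $P$ with lag $\lambda+i$. For $i<b$ it is built by the claim from the cells $C(R,i+1)$, $R\in D(P)$.

For $i=b$, observe that $P$ is the OR of at most $2^b$ indicator functions, and that these are tracked with lag $\lambda$ at level 0. We feed the corresponding cells, padded with constant zeros, into a complete binary tree of OR gates of depth $b$. Its root tracks $P$ with lag $\lambda+b$ and serves as $C(P,b)$. This closes the loop.

The intended values satisfy (1.1). At time $t$, a cell that tracks $P$ with lag $L\ge1$ holds $P(S(t-L+1))$. Every other cell is computed through an acyclic net from earlier values of such cells and of the input. Hence Lemma 5.1 applies, with output cell $C(G,0)$ and lag $\lambda$. By (5.1), this lag is $122\log\log m+O(1)$.

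Finally, $|\mathcal P_i|\le(3m+1)2^{ni}$, and each formula has $2^{O(n)}$ cells, including its chains. The whole net has $2^{O(nb)}=2^{O(\log^6m)}$ cells. □

With three inputs per cell, no time is lost in the first place. We use the standard encoding with signals for all sets of states (see, e.g., [1]), and alternate between disjunctive and conjunctive expansions.

PROOF OF THEOREM 1.3. For every predicate $P$ and every $i\in\{0,1\}$, take two cells with intended values

$$U_{P,i}(t+1)=[I(t)=i]\wedge P(S(t)),\qquad V_{P,i}(t+1)=[I(t)\ne i]\vee P(S(t)).$$

On every run,

$$P(S(t))=U_{P\circ f_0,0}(t)\vee U_{P\circ f_1,1}(t)=V_{P\circ f_0,0}(t)\wedge V_{P\circ f_1,1}(t). \tag{5.2}$$

So each $U$ cell is the AND of two $V$ cells and the possibly negated input. Each $V$ cell is the OR of two $U$ cells and the possibly negated input. These are threshold cells of fan-in three. By (5.2) with $P=G$, one further OR gate holds $G(S(t+1))$ at time $t+2$. Lemma 5.1 gives lag 2.

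For the converse, take a machine with one state in which $O(t)=I(t)$ and another in which $O(t)=1-I(t)$. Lag 0 is impossible because $x_K(0)$ does not depend on $I(0)$. Lag 1 would require the weight $w_{0,K}$ to be both positive and negative. □

PROOF OF THEOREM 1.4. For the lower bound, repeat the proof of Theorem 1.1 with $n=2p$. For $i<p$ we have $T(t)-T(t-i)\le i+1$, so the leaves labeled $y_i$ have depth at most $L+i+1$. Kraft's inequality and (2.1) give $2^{L+1}\ge(p-2)/8$.

For the upper bound, let $n=p^2$ and $\ell=\lceil\log(n+2)\rceil$. Assume that $p$ is large enough that $p>5\ell$. The value $P(S(t+1))$ is computed by a decision tree that reads $y_j=I(t-j)$ for $j=0,\dots,n-1$, thereby learns the word $w$ of the last $n$ inputs, and then queries $z_w=P(f_w(S(t-n+1)))$. Give $y_j$ arrival time $-j$ and $z_w$ arrival time $-n$. By Lemma 4.2 the result is ready at time $5\ell$.

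For each predicate $P$ and each residue $c$ modulo $p$, make a copy of the resulting formula. Its root $C(P,c)$ is to hold $P(S(t+1))$ at time $T(t)+5\ell+1$ whenever $t\equiv c$. A leaf for $y_j$ is then needed no earlier than time $T(t)-j+1>T(t-j)$. A leaf for $z_w$ is needed no earlier than time $T(t)-n+1$, while $C(P\circ f_w,c)$ holds $z_w$ at time

$$T(t-n)+5\ell+1=T(t)-n-p+5\ell+1\le T(t)-n.$$

The differences between these times depend on $t$ only through $c$, so chains of unit delays supply the leaves as before.

Cells now have intended values only at certain times, but each intended value is computed from other intended values and from input symbols. We start the net as in Lemma 5.1, giving the value zero to cells with no intended value at time zero. A ring of $p+1$ cells carrying a single pulse records the time modulo $p+1$, and $T(t)$ modulo $p+1$ determines $c$. One level of AND gates and a tree of OR gates therefore select the appropriate cell $C(G,c)$. The total lag is $5\ell+2+\lceil\log p\rceil=11\log p+O(1)$. □

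## 6. *Conclusion*

Three is the least fan-in with which neural nets can follow all finite automata at full speed and with bounded lag. With fan-in two, no amount of hardware keeps the lag bounded, but the loss is only of order $\log\log m$. This is exponentially less than the time the same gates need to collect one signal from each of $m$ cells.

Two questions remain. We have not optimized the constant 122, and the construction improves on the direct one only for enormous $m$. It would be interesting to know whether $\Lambda_2(m)=(1+o(1))\log\log m$. Also, our nets for Theorem 1.2 have quasipolynomial size, and we do not know whether lag $O(\log\log m)$ can be reached with polynomially many cells.
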